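# Sensor Deception Attacks at Finite Speed: The Possible Success Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensor deception attacks on supervisory control systems when inserting an event takes time. In the model of Meira-Góes, Kang, Kwong and Lafortune, an inserting attacker races with the plant, and the outcome of the race is settled by assumption. We let transmissions and plant events take exponential times, with the attacker $\lambda\ge1$ times faster. As in that model, the attacker sees the order of observable events and has no clock. We ask how its optimal probability $v(\lambda)$ of undetected damage can depend on $\lambda$. Under full observation, $v$ is nondecreasing and piecewise rational. Under partial observation, we determine the possible curves exactly. A function $f:[1,\infty)\to[0,1]$ occurs if and only if it is identically zero, or it is lower semicomputable and at least $(1+\lambda)^{-k}$ for some $k$. One fixed three-state supervisor and one unobservable event suffice. In particular, speed can hurt the attacker, $v$ need not have a limit, and deciding whether $v(\lambda)\to1$ is $\Pi^0_4$-complete.

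*Keywords:* Discrete Event Systems; Supervisory Control; Deception Attacks; Probabilistic Automata; Computability.

## 1 Introduction

An attacker who controls some sensors of a cyber-physical system can mislead its supervisor by deleting readings and inserting false ones. A deletion answers something that the plant has already done. An insertion must arrive before the plant makes it obsolete. The security of the system can therefore depend on how fast the attacker is.

Meira-Góes, Kang, Kwong and Lafortune [1] call this situation a race and treat it through three attack types. An *unbounded* attacker always finishes its insertions before the next observable event. A *bounded* attacker does so up to a fixed length. An *interruptible* attacker may be overtaken at any point. For each type, stealthy attacks are extracted from a finite game, the All Insertion-Deletion Attack structure (AIDA). A distinctive feature of [1] is that the supervisor reacts to every inserted event, so unobservable plant events can occur in the middle of an edit.

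In this paper we let the race be run. The attacker transmits at rate $\lambda$ and the plant moves at rate one. Each system then has a *success curve* $v(\lambda)$, the optimal probability of reaching a critical state undetected. We ask which functions are success curves. One might expect a curve that rises towards the performance of the unbounded attacker, and this is what happens under full observation. With an unobservable event, however, the attacker can lose a race without noticing. We show that this alone produces every curve that is not excluded by two elementary necessary conditions.

Other work on attack synthesis also fixes the timing by assumption. Su [2] bounds the length of an edit, and Tai et al. [3] take attack actions to be instantaneous. Zhang et al. [4] identify the states in which the attacker must preempt the plant. In [5], the probability of damage is optimized for plants whose own choices are random. The resilience measures of Grover et al. [6] count the disturbances needed to break a strategy. None of these works studies success as a function of the attacker's speed.

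The closest mathematical results concern probabilistic automata. Building on an equality test of Freivalds [7], Condon and Lipton [8] showed that their values cannot be approximated. Whether the value is one is undecidable [9], also when the transition probabilities are left unspecified [10]. Ratios of weighted automata are studied in [11], and verifiers that read the digits of a real coin bias in [12]. These results separate one range of values from another. We need to prescribe a value exactly, at all speeds simultaneously.

Exact characterizations are known for simulating a coin of bias $f(p)$ from a coin of unknown bias $p$. Keane and O'Brien [13] treat arbitrary procedures, and Mossel and Peres [14] show that finite automata give exactly the rational functions over $\mathbb Q$ with values in $(0,1)$. In our setting, a finite plant tosses the coin and an optimizing attacker supplies its input. The class then grows from rational to lower semicomputable functions.

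Our construction borrows the equality test of [7], the repeated presentation of a computation from [8], and the use of equally likely coin patterns from [15, 14]. Two further steps make it exact. We write the target curve as the upper envelope of a four-parameter family of peaks. We then arrange that an attacker who claims an invalid peak loses at least as much as it gains, however large the claim.

Section 2 fixes notation, and Section 3 states the problem. Section 4 gives the necessary conditions and treats full observation. Section 5 shows how races evaluate a weighted automaton, and Section 6 proves the characterization. Section 7 draws consequences and Section 8 concludes. The Appendix contains the proofs.

## 2 Supervisory control system model

We use the model of [1]. The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$. Each event is controllable or uncontrollable, and observable or unobservable. A finite supervisor $R$ enables events on the basis of the observable ones. The critical states $X_{crit}\subseteq X$ are unreachable in the absence of attacks.

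The supervisor and its intrusion detector are combined in an automaton $\tilde R$, built from the observer of $R\|G$. It issues the control decisions on normal observations. It moves to an absorbing state $\mathrm{dead}$ when it receives an uncontrollable event that the unattacked closed loop could not have produced.

A *configuration* is a pair $(x,q)$ of states of $G$ and $\tilde R$. An event is *enabled* if it is defined at both $x$ and $q$. The compromised events form a set $\Sigma_a$ of observable events. A *system* is a tuple $(G,R,\Sigma_a,X_{crit})$.

## 3 The finite-speed attack problem

### 3.1 The attack model

The attacker knows the system and its own speed. Its *history* is the string of forwarded, deleted and inserted events so far. The history determines the state of $\tilde R$.

**Definition 1.** A *strategy* assigns to each history one of two decisions: wait, or transmit an event of $\Sigma_a$ that is defined at the current state of $\tilde R$. For each history and each compromised event just executed by the plant, it also says whether to forward or delete that event.

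Like the attack functions of [1], strategies are untimed. The attacker cannot measure a delay or stretch an individual transmission.

### 3.2 The controlled behavior under attack

While some event is enabled, the plant moves at rate one. A transmission completes at rate $\lambda\ge1$. Throughout the paper,
$$\nu=1+\lambda\in[2,\infty),\qquad \varepsilon=1/\nu .$$
One step of a play is as follows.

1. If the attacker is transmitting $e$, the transmission completes with probability $1-\varepsilon$, or with probability one if no event is enabled. Then $\tilde R$ reads $e$ and the insertion is added to the history.
2. Otherwise the plant executes an enabled event, if there is one. An unobservable event leaves the history, and hence the attacker's decision, unchanged. An observable event cancels any pending transmission and is forwarded or deleted.

When several events are enabled, we allow three conventions. A *hostile* plant chooses so as to minimize the attacker's success, and a *cooperative* plant so as to maximize it. Both see the whole past. A *random* plant chooses according to fixed positive rational weights on its transitions. All results hold under each convention.

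### 3.3 Attacker objective

A play is *successful* if it reaches a configuration with $x\in X_{crit}$ and $q\ne\mathrm{dead}$. As in the weak attacks of [1], the attacker need not know that it has succeeded.

**Definition 2.** The *success curve* $v:[1,\infty)\to[0,1]$ of a system assigns to $\lambda$ the supremum, over strategies, of the probability of success at speed $\lambda$.

### 3.4 Problem formulation

**Problem 1.** Determine which functions are success curves.

## 4 Constraints on success curves

### 4.1 The general case

**Definition 3.** A function $f:[1,\infty)\to[0,1]$ is *lower semicomputable* if some algorithm lists rational triples $(\alpha,\beta,\gamma)$ such that
$$f(\lambda)=\sup\{\gamma:\ (\alpha,\beta,\gamma)\text{ is listed and }\alpha<\lambda<\beta\},$$
where the supremum of the empty set is $0$.

Such functions are lower semicontinuous, and they include all computable functions into $[0,1]$. We use the following consequence of compactness.

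(P1) Let $g$ be a nonnegative rational function over $\mathbb Q$ without poles on a compact rational interval $I$. Then the statement "$g<f$ on $I$" is semidecidable.

Indeed, it suffices to search for a finite cover of $I$ by closed rational intervals, each inside a listed $(\alpha,\beta)$ and with $g<\gamma$ on it.

**Lemma 1.** Every success curve $v$ is lower semicomputable, uniformly in the system. Either $v\equiv0$, or there is an integer $k$ with $v(\lambda)\ge(1+\lambda)^{-k}$ for all $\lambda\ge1$.

### 4.2 The fully observed case

Let $v_\infty$ be the optimal probability of success when $\varepsilon=0$. This is the timing assumption of the unbounded attacker. The next statement is an application of standard facts about stochastic games and serves as a baseline.

**Proposition 1.** If all events are observable, then $v$ is continuous, nondecreasing, and rational on each of finitely many intervals covering $[1,\infty)$. Moreover, $v(\lambda)\to v_\infty$. The gap $v_\infty-v(\lambda)$ is eventually zero or is $\Theta(\lambda^{-j})$ for an integer $j\ge1$.

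## 5 Race structures

### 5.1 Definition

We now fix the events and the supervisor. The events are $a_0,a_1,b,c_0,c_1,u,z$. Only $u$ is unobservable, only $z$ is uncontrollable, and $\Sigma_a=\{a_0,a_1\}$. The supervisor $R$ has states $r,r_0,r_1$, initial state $r$, and transitions
$$r\xrightarrow{u,\,b}r,\qquad r\xrightarrow{a_j}r_j,\qquad r_j\xrightarrow{c_j}r\qquad(j=0,1),$$
together with a $z$-loop at every state.

**Definition 4.** A *race structure* is a finite set $Y$ with an element $y_0$ and a map $\eta:Y\times\{0,1\}^2\to Y\cup\{\mathrm{acc},\mathrm{rej}\}$. Its plant $G_\eta$ has initial state $x_0$ and critical set $\{\mathrm{acc}\}$. Its other states are $n_0,n_1,\mathrm{rej}$ and two states $y,y'$ for each $y\in Y$. For $j=0,1$, its transitions are
$$x_0\xrightarrow{u,\,b}x_0,\qquad x_0\xrightarrow{a_j}n_j\xrightarrow{c_j}x_0,\qquad x_0\xrightarrow{c_j}y_0,$$
$$y\xrightarrow{u}y'\xrightarrow{b}y_0,\qquad y\xrightarrow{c_j}\eta(y,j,0),\qquad y'\xrightarrow{c_j}\eta(y,j,1),\qquad \mathrm{rej}\xrightarrow{z}\mathrm{rej}.$$

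Without attacks, the only reachable configurations are $(x_0,r)$ and $(n_j,r_j)$. Hence $\tilde R$ is $R$ with its $z$-loops redirected to $\mathrm{dead}$. The state $\mathrm{acc}$ is silent, and $\mathrm{rej}$ leads to detection.

**Lemma 2.** Consider the system with plant $G_\eta$.

1. Every successful play passes through $(y_0,r)$, and the attacker can reach this configuration with probability one.
2. If the attacker waits at $(y,r)$, then $ub$ occurs and the play returns to $(y_0,r)$. If it transmits $a_j$, the same happens with probability $\varepsilon^2$. For each $\xi\in\{0,1\}$, with probability $(1-\varepsilon)\varepsilon^\xi$ the play moves instead to $(\eta(y,j,\xi),r)$. The resulting history does not depend on $\xi$.

We call the interaction in part 2 a *slot*. In a slot, the attacker supplies a bit $j$ and the race supplies a hidden bit $\xi$.

**Example 1.** Let $Y=\{y_0\}$, $\eta(y_0,j,1)=\mathrm{acc}$ and $\eta(y_0,j,0)=\mathrm{rej}$. Then $v(\lambda)=\varepsilon/(1+\varepsilon)=1/(\lambda+2)$. The attacker succeeds only by losing exactly one race, so speed hurts it. If $u$ were observable, it could wait for $u$ before transmitting and would succeed with probability one.

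### 5.2 Construction from a weighted automaton

Let $\mathbb K$ be the semiring of Laurent polynomials in $\varepsilon$ with nonnegative rational coefficients. A *series* is a map $\rho$ from words to $\mathbb K$ computed by a finite weighted automaton. That is, $\rho(w)$ is the sum, over the runs on $w$, of the products of their weights. Series are closed under pointwise products, by the product construction.

**Lemma 3.** From a nonempty regular language $L$ and a series $\rho$, one can construct a race structure whose success curve is
$$v(\lambda)=\sup_{w\in L}\frac1{1+\rho(w)},$$
where $\rho(w)$ is evaluated at $\varepsilon=1/(1+\lambda)$.

**Example 2.** Over a one-letter alphabet, give the word of length $n$ the weight $(\nu2^{-n}+2^n\nu^{-1})/2$. The attacker does best by choosing $n$ close to $\log_2\nu$. The curve equals $1/2$ when $\nu$ is a power of two and is smaller otherwise. It is periodic in $\log_2\nu$, so it has no limit.

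## 6 Synthesis of a plant with a given curve

Fix a lower semicomputable $f$ and an integer $k\ge2$ such that $f\ge\nu^{-k}$. Viewing $f$ as a function of $\nu$, put
$$\varphi=\frac f{1-f}\in(0,\infty],\qquad \Lambda=\nu^k .$$
Then $\varphi\ge1/\Lambda$. By Lemma 3, it suffices to find $L$ and $\rho$ with $\inf_{w\in L}\rho(w)=1/\varphi$ for every $\nu\ge2$.

### 6.1 Approximation by peaks

For $m=(m_1,m_2,m_3,m_4)\in\mathbb N^4$, define
$$g_m(\nu)=\frac{2\theta}{t+1/t},\qquad t=\nu^{m_1}2^{-m_2},\qquad\theta=2^{m_3}3^{-m_4}.$$
For $m_1>0$, this is a peak of height $\theta$ at $\nu=2^{m_2/m_1}$. A unit change in one coordinate changes $g_m$ by a factor of at most $\max(\nu,3)\le\Lambda$. Writing $|\cdot|$ for the $\ell_1$ norm, we therefore have
$$g_0=1,\qquad g_m\le\Lambda^{|m-m'|}\,g_{m'}.\tag{1}$$

**Lemma 4.** The set $S=\{m:\ m_1>k\text{ and }g_m<\varphi\text{ on }[2,\infty)\}$ is recursively enumerable, and $\sup_{m\in S}g_m(\nu)=\varphi(\nu)$ for every $\nu\ge2$.

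### 6.2 Enforcing valid peaks

The attacker will name a peak $m$ and exhibit a computation showing that $m\in S$. The equality test of [7] penalizes an error in this computation. However, a single error can validate an arbitrarily high peak, so one penalty is not enough.

We therefore ask for $|m|+1$ computations, and we also penalize changes of $m$ from one computation to the next. If one computation is correct, the attacker pays for its distance from a valid peak. If none is correct, it pays for each of them. By (1), either payment covers the gain.

**Lemma 5.** From $k$ and an algorithm for $f$, one can construct a nonempty regular language $L$ and a series $\rho$, positive on $L$, such that $\inf_{w\in L}\rho(w)=1/\varphi(\nu)$ for every $\nu\ge2$.

**Theorem 1.** A function $f:[1,\infty)\to[0,1]$ is a success curve if and only if $f\equiv0$, or $f$ is lower semicomputable and $f(\lambda)\ge(1+\lambda)^{-k}$ for some integer $k$ and all $\lambda\ge1$.

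Every such $f$ is realized with the events, compromised set and supervisor of Section 5.1, by a single plant that works under all three conventions. For $f\not\equiv0$, the plant is computable from $k$ and an algorithm for $f$.

*Remark.* For the plants built from Lemma 5, the synthesis problem of [1] has no solution, whatever $f$ is. Since $\rho$ is positive on $L$, every observation compatible with $\mathrm{acc}$ is also compatible with $\mathrm{rej}$, where $z$ cannot be hidden. Taking $f\equiv1$ thus gives a system that admits no surely stealthy attack, but can be attacked with success probability arbitrarily close to one at every speed.

## 7 Consequences and other attack scenarios

### 7.1 Fast attackers

By Theorem 1, each of the following is exactly the success curve of a finite system:

- $1-\frac12\lambda^{-\alpha}$, for any computable real $\alpha>0$;
- $1-2^{-\lambda}$, and $1-1/(2+\log\lambda)$;
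- the function equal to $1$ on a recursively enumerable union of open rational intervals, and to $1/100$ elsewhere.

So monotonicity, continuity and the integer power law of Proposition 1 all fail under partial observation. The theorem also determines how hard it is to predict the outcome for fast attackers.

**Corollary 1.** The following hold already for the supervisor of Section 5.1.

1. No computable function of the system bounds the least integer $\lambda$ with $v(\lambda)>1/2$, over the systems that have one.
2. Deciding whether $\lim_{\lambda\to\infty}v(\lambda)=1$ is $\Pi^0_4$-complete.

In particular, no computable refinement of the AIDA decides whether fast attackers succeed with probability tending to one.

### 7.2 Attackers that choose their speed

An attacker might be able to configure its transmitter to run more slowly. This restores monotonicity, and imposes no other constraint.

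**Corollary 2.** Suppose that the attacker may select any fixed speed in $[1,\lambda]$ before the play. The resulting curves are exactly the zero function and the nondecreasing lower semicomputable functions $f:[1,\infty)\to[0,1]$ with $f(1)>0$.

## 8 Conclusion

We have given the races of [1] a quantitative meaning and characterized the resulting success curves for untimed attackers with exponential transmission times. When all events are observable, the unbounded attacker is the limit of fast attackers and the approach to that limit is regular. When one event is unobservable, every lower semicomputable curve with a polynomial lower bound occurs.

The construction relies on all transmissions having the same law. It does not cover attackers that read a clock or vary their speed from one insertion to the next. Characterizing their curves remains open.

## References

[1] R. Meira-Góes, E. Kang, R. H. Kwong, S. Lafortune. Synthesis of sensor deception attacks at the supervisory layer of cyber-physical systems. *Automatica* 121, 2020. arXiv:2008.01497.

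[2] R. Su. Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations. *Automatica* 94, 2018.

[3] R. Tai, L. Lin, Y. Zhu, R. Su. Synthesis of covert sensor attacks in networked discrete-event systems with non-FIFO channels. arXiv:2103.07132.

[4] Q. Zhang, C. Seatzu, Z. Li, A. Giua. Joint state estimation under attack of discrete event systems. arXiv:1906.10207.

[5] R. Meira-Góes, R. H. Kwong, S. Lafortune. Synthesis of optimal multiobjective attack strategies for controlled systems modeled by probabilistic automata. *IEEE Trans. Automatic Control* 67, 2022.

[6] K. Grover, M. Zubia, D. Chakraborty, M. Azeem, N. Jansen, J. Křetínský. Resilient strategies for stochastic systems: how much does it take to break a winning strategy? *AAMAS*, 2026. arXiv:2602.24191.

[7] R. Freivalds. Probabilistic two-way machines. *MFCS*, 1981.

[8] A. Condon, R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.

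[9] H. Gimbert, Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*, 2010.

[10] N. Fijalkow, H. Gimbert, F. Horn, Y. Oualhadj. Two recursively inseparable problems for probabilistic automata. *MFCS*, 2014.

[11] D. Chistikov, S. Kiefer, A. S. Murawski, D. Purser. The big-O problem. *Logical Methods in Computer Science* 18, 2022.

[12] M. Dimitrijevs, A. Yakaryılmaz. Probabilistic verification of all languages. arXiv:1807.04735.

[13] M. S. Keane, G. L. O'Brien. A Bernoulli factory. *ACM Trans. Modeling and Computer Simulation* 4, 1994.

[14] E. Mossel, Y. Peres. New coins from old: computing with unknown bias. *Combinatorica* 25, 2005.

[15] J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12, 1951.

[16] A. Condon. The complexity of stochastic games. *Information and Computation* 96, 1992.

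[17] M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[18] R. I. Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.

## A Proofs

### Proof of Lemma 1

For a strategy $\sigma$, let $v_{\sigma,n}$ be its value when success is required within $n$ steps. These steps form a finite tree and involve finitely many decisions of $\sigma$. Backward induction expresses $v_{\sigma,n}$ through $\varepsilon$, $1-\varepsilon$ and rational constants, using sums, products, minima and maxima. The functions $v_{\sigma,n}$ therefore form a computable list of continuous piecewise polynomial functions of $\varepsilon$.

The value of $\sigma$ is $p=\sup_nv_{\sigma,n}$. For random and cooperative plants this follows from monotone convergence. For a hostile plant, the deterministic plant policies form a compact product of finite sets. Those that hold the probability of success within $n$ steps to at most $p$ form a nonempty closed set, and these sets decrease with $n$. A policy in their intersection holds the overall probability to at most $p$.

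Thus $v=\sup_{\sigma,n}v_{\sigma,n}$. Listing the triples with $\beta>1$ for which some $v_{\sigma,n}$ exceeds $\gamma$ on $[\alpha,\beta]\cap[1,\infty)$ shows that $v$ is lower semicomputable.

If $v\not\equiv0$, then some $v_{\sigma,n}$ is positive at some speed. Which paths have positive probability does not depend on $\varepsilon\in(0,1/2]$. Each such path of at most $n$ steps has probability at least $(c\varepsilon)^n$. Here $c$ is the least choice probability of a random plant, and $c=1$ under the other conventions. Hence $v\ge(c\varepsilon)^n\ge\varepsilon^k$ at all speeds, for a suitable $k$. ∎

### Proof of Proposition 1

The history determines the configuration, so the problem is a finite turn-based stochastic reachability game. In such games both players have optimal deterministic positional strategies [16].

For each pair of positional strategies, the probability of success solves a nonsingular linear system on the states from which success is possible. It is therefore a rational function of $\varepsilon$ without poles in $(0,1)$. The curve $v$ is obtained from finitely many such functions by maxima and minima. So it is continuous and piecewise rational, with finitely many pieces.

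Let $V_n$ be the optimal probability of success within $n$ steps. At a nonterminal configuration with an enabled event,
$$V_{n+1}=\varepsilon W+(1-\varepsilon)\max(U,W).$$
Here $W$ is the value of a plant step, and $U$ is the best value after an insertion, or $0$ if none is allowed. Both are evaluated with $V_n$. At the other configurations the recursion does not involve $\varepsilon$.

The right-hand side is nondecreasing in $U$ and $W$, and nonincreasing in $\varepsilon$. By induction, $V_n$ is nonincreasing on $0\le\varepsilon\le1/2$. Hence $v$ is nondecreasing in $\lambda$ and $v\le v_\infty$. Each $V_n$ is continuous at $\varepsilon=0$, so $\lim v\ge\sup_nV_n|_{\varepsilon=0}=v_\infty$. Finally, a rational function that tends to zero is either zero or of order $\lambda^{-j}$ for an integer $j\ge1$. ∎

### Proof of Lemma 2

The plant leaves $\{x_0,n_0,n_1\}$ only by executing some $c_j$ at $x_0$. This requires the supervisor to be at $r_j$. Since $c_j$ cannot be deleted, the result is $(y_0,r)$.

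Let the attacker transmit $a_0$ whenever the configuration is $(x_0,r)$, and forward all events. A lost race leads back to $(x_0,r)$, possibly through $(n_j,r_j)$. A won race leads to $(x_0,r_0)$, where nothing can be inserted and only $c_0$ is enabled. Some race is won almost surely, whatever the plant chooses. This proves part 1.

At $(y,r)$ only $u$ is enabled, and at $(y',r)$ only $b$. Since $u$ leaves the history unchanged, the attacker makes the same decision at both. Waiting therefore produces $ub$.

A transmission of $a_j$ completes before $u$ with probability $1-\varepsilon$, and between $u$ and $b$ with probability $\varepsilon(1-\varepsilon)$. With the remaining probability $\varepsilon^2$, it is cancelled by $b$. After a completed transmission the supervisor is at $r_j$, where nothing can be inserted and only $c_j$ is enabled. The new configuration is $(\eta(y,j,\xi),r)$, where $\xi$ records whether $u$ occurred. In both cases the history gains the inserted $a_j$ followed by $c_j$. ∎

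### Proof of Lemma 3

*Normal form.* Take the disjoint union of a deterministic automaton for $L$ and a weighted automaton for $1_L\rho$. Add an end marker $\dashv$, a single new initial state $p_0$, and terminal states $\mathrm{acc},\mathrm{rej}$. Absorb the initial weights into the transitions leaving $p_0$, and the final weights into transitions on $\dashv$.

We obtain an automaton in which exactly the $\dashv$-transitions enter terminal states. The word $w{\dashv}$ has weight $1_L(w)$ from $p_0$ to $\mathrm{acc}$, and weight $1_L(w)\rho(w)$ from $p_0$ to $\mathrm{rej}$. Multiply all transition weights by one monomial $\mu(\varepsilon)$, chosen so that they become polynomials with coefficients in $\mathbb N$. Add a state $\mathrm{void}$ with no weighted transitions.

*The race structure.* Group the slots into blocks of length $M$. Fix a surjection from $\{0,1\}^M$ onto the alphabet, including $\dashv$. The attacker's bits in a block then spell a letter $\ell$, and the hidden bits form a *pattern* in $\{0,1\}^M$.

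Fix a nonterminal state $p$ and a letter $\ell$. If the transition $(p,\ell,p')$ has weight $\sum_i n_i\varepsilon^i$, assign to $p'$ exactly $n_i$ patterns with $i+1$ ones, for each $i$. Use disjoint sets of patterns for different $p'$. This is possible for large $M$, since $\binom M{i+1}\ge M$ whenever $i+2\le M$. Send every unassigned pattern to $\mathrm{void}$ if $\ell\ne{\dashv}$, and to $p_0$ if $\ell={\dashv}$.

An element of $Y$ stores a nonterminal state together with the attacker's bits and hidden bits of the unfinished block. The map $\eta$ appends the new bits and applies the assignment when the block is complete. The element $y_0$ is $p_0$ with an empty block.

By Lemma 2, a pattern with $i+1$ ones occurs, with no $b$ in the block, with probability $(1-\varepsilon)^M\varepsilon^{i+1}$. So an attacker that spells $w{\dashv}$ from $y_0$ reaches $\mathrm{acc}$ and $\mathrm{rej}$, with no intervening $b$, with respective probabilities
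$$\kappa_w1_L(w)\quad\text{and}\quad\kappa_w1_L(w)\rho(w),\qquad\text{where }\kappa_w=\big((1-\varepsilon)^M\varepsilon\mu(\varepsilon)\big)^{|w|+1}>0.\tag{2}$$

*Trials.* A trial starts at $(y_0,r)$ and ends at the first $b$ or the first completed $\dashv$-block. Unless it ends in $\mathrm{acc}$ or $\mathrm{rej}$, a new trial starts. The attacker can recognize the end of a trial from its history.

Spelling the same $w\in L$ in every trial succeeds with probability $1/(1+\rho(w))$, by (2). Together with part 1 of Lemma 2, this gives the lower bound on $v$.

For the upper bound, let $\rho_*=\inf_{w\in L}\rho(w)$. Fix any strategy, and condition on the past at the start of a trial. By Lemma 2, until $b$ occurs the attacker's observations are determined by its own decisions. Its decisions in the trial therefore follow one fixed sequence.

If this sequence waits in some slot before completing a $\dashv$-block, or never completes one, the trial cannot end in $\mathrm{acc}$. Otherwise it spells some $w{\dashv}$, and (2) applies. In all cases, the conditional probability of $\mathrm{rej}$ is at least $\rho_*$ times that of $\mathrm{acc}$. Summing over trials gives
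$$\rho_*\Pr(\mathrm{acc})\le\Pr(\mathrm{rej})\le1-\Pr(\mathrm{acc}),$$
so $\Pr(\mathrm{acc})\le1/(1+\rho_*)$. The plant has no choices after the first trial starts, so the convention is irrelevant. ∎

### Proof of Lemma 4

Let $m_1>k$. Since $g_m(\nu)\le\theta2^{m_2+1}\nu^{-m_1}$, we can compute an integer $B\ge2$ such that $g_m<\nu^{-k}\le\varphi$ on $[B,\infty)$. On $[2,B]$, the condition $g_m<\varphi$ is equivalent to $g_m/(1+g_m)<f$, which is semidecidable by (P1). Hence $S$ is recursively enumerable.

Clearly $\sup_{m\in S}g_m\le\varphi$. For the converse, fix $\nu_0\ge2$. The numbers $2^{m_3}3^{-m_4}$ are dense in $(0,\infty)$, because $\log_23$ is irrational. It therefore suffices to fix one such number $\theta<\varphi(\nu_0)$ and show that $\sup_{m\in S}g_m(\nu_0)\ge\theta$.

Write $s=|\log_2(\nu/\nu_0)|$. By lower semicontinuity, there is $s_0>0$ such that $\varphi(\nu)>\theta$ whenever $s<s_0$. By Dirichlet's approximation theorem, there is a sequence of pairs $(m_1,m_2)\in\mathbb N^2$ with
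$$m_1\to\infty,\qquad m_1\log_2\nu_0-m_2\to0 .$$
Along this sequence $g_m(\nu_0)\to\theta$. We show that eventually $m\in S$.

If $s<s_0$, then $g_m(\nu)\le\theta<\varphi(\nu)$. Now let $s\ge s_0$. Once $|m_1\log_2\nu_0-m_2|\le1$, we have $|\log_2t|\ge m_1s-1$. Therefore
$$g_m(\nu)\le4\theta\,2^{-m_1s},\qquad\text{whereas}\qquad\varphi(\nu)\ge\nu^{-k}\ge\nu_0^{-k}2^{-ks}.$$
The first bound is smaller than the second for all $s\ge s_0$ as soon as $m_1>k$ and $2^{(m_1-k)s_0}>4\theta\nu_0^k$. ∎

### Proof of Lemma 5

*The language.* Every recursively enumerable subset of $\mathbb N^4$ is the halting set of a deterministic counter machine, which can be constructed from an enumerator [17]. Take such a machine for $S$. It has $D\ge4$ counters and starts on input $m$ with counter vector $(m,0,\dots,0)$. Its next instruction and its counter update $\Delta\in\{-1,0,1\}^D$ depend only on the current instruction and on which counters are zero.

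Encode a machine configuration as a *record*: the instruction, followed by the counters in unary, with a separate letter for each counter. A *pseudo-run* is a sequence of records such that:

- the first record has the initial instruction and a counter vector $(m,0,\dots,0)$, where $m$ is called the input;
- the last record, and no other, has the halting instruction;
- each instruction after the first is the one prescribed by the preceding record.

Counter updates are not checked, so the pseudo-runs form a regular language. For each step and each counter, the *discrepancy* is the new value minus the old value minus the prescribed update. If all discrepancies vanish, the pseudo-run is a true halting run and its input lies in $S$.

Let $L$ consist of the words
$$w=\sharp\pi_1\,\sharp\pi_2\cdots\sharp\pi_{N-1}\,\flat\pi_N\qquad(N\ge1),$$
where each $\pi_i$ is a pseudo-run. Write $m^i$ for the input of $\pi_i$.

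*The series.* For $n\in\mathbb Z$, put
$$H(n)=\frac{(2\Lambda)^n+(2\Lambda)^{-n}}2 .$$
Then $H(0)=1$ and $H(n)\ge\Lambda^{|n|}$ for all $n$. For $w\in L$, define
$$\rho(w)=\frac1{g_{m^1}}\cdot\prod_{d}H(d)\cdot\prod_{i<N}\prod_{j=1}^4H\big(m^{i+1}_j-m^i_j\big)\cdot H\big(N-1-|m^1|\big),\tag{3}$$
where $d$ runs over all discrepancies of all the $\pi_i$.

To see that (3) is computed by a series, call a deterministic finite automaton a *tally* if it cuts its input into consecutive windows and outputs a nonzero monomial of $\mathbb K$ at each letter. Let $t_1,t_2,\dots$ be the products of its outputs over the windows. Then $\prod_i(t_i+t_i^{-1})/2$ is a series. Indeed, a weighted automaton guesses a sign, with weight $1/2$, at the start of each window, and multiplies the outputs raised to that sign. A window whose outputs are all $1$ contributes the factor $1$.

Since $2\Lambda=2\varepsilon^{-k}$ is a monomial, the four factors of (3) are obtained as follows.

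1. The factor $1/g_{m^1}$ is the product of $\theta^{-1}$, which a deterministic weighted automaton computes, and $(t+1/t)/2$, which a one-window tally computes.
2. For each counter, use one tally for the even-numbered steps of the pseudo-runs and one for the odd-numbered steps. A window covers the two records of a step. The tally outputs $(2\Lambda)^{-1}$ for each unit of the old value, $2\Lambda$ for each unit of the new value, and $(2\Lambda)^{-\Delta_j}$ on the instruction of the second record, where $\Delta_j$ is the prescribed update of that counter.
3. For each $j$, use one tally for even $i$ and one for odd $i$. A window covers $\pi_i$ and $\pi_{i+1}$, and compares their first records. The marker $\flat$ announces the pseudo-run that has no successor.
4. A one-window tally counts the markers $\sharp$ against the counter letters of the first record.

The pointwise product of these finitely many series agrees with (3) on $L$, where it is positive.

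*The infimum.* Let $m\in S$, and let $w$ consist of $|m|+1$ copies of the halting run on $m$. Every factor $H$ in (3) equals one, so $\rho(w)=1/g_m$. By Lemma 4, $L$ is nonempty and $\inf_L\rho\le1/\varphi$.

Now let $w\in L$ be arbitrary. Suppose first that some $\pi_i$ has no nonzero discrepancy, so that $m^i\in S$. By the triangle inequality, the third factor of (3) is at least $\Lambda^{|m^1-m^i|}$. By (1),
$$\rho(w)\ge\frac{\Lambda^{|m^1-m^i|}}{g_{m^1}}\ge\frac1{g_{m^i}}\ge\frac1\varphi .$$

Otherwise every $\pi_i$ has a nonzero discrepancy, and the second factor is at least $\Lambda^N$. The last factor is at least $\Lambda^{|m^1|+1-N}$. By (1), $g_{m^1}\le\Lambda^{|m^1|}$. Hence
$$\rho(w)\ge\Lambda^{-|m^1|}\,\Lambda^N\,\Lambda^{|m^1|+1-N}=\Lambda\ge\frac1\varphi .$$
Thus $\inf_L\rho=1/\varphi$. ∎

### Proof of Theorem 1

Necessity is Lemma 1. For $f\equiv0$, take a race structure in which $\eta$ is constantly $\mathrm{rej}$. Otherwise we may assume $k\ge2$. Lemmas 5 and 3 then give a plant with
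$$v=\frac1{1+1/\varphi}=f .$$
All steps of the construction are effective. ∎

### Proof of Corollary 1

For part 1, take a Turing machine. If it halts after $T$ steps, let $f=1$ for $\lambda>T$ and $f=1/4$ elsewhere. If it never halts, let $f\equiv1/4$. This function is lower semicomputable uniformly in the machine, and $f\ge\nu^{-2}$. A computable bound for the plant given by Theorem 1 would bound $T$, and so would decide the halting problem.

For part 2, $v(\lambda)\to1$ holds if and only if
$$\forall i\ge1\ \ \exists A\ge1\ \ \forall B\ge A:\quad v>1-1/i\ \text{ on }[A,B],$$
with integer quantifiers. By Lemma 1 and (P1), the inner statement is $\Sigma^0_1$. The property is therefore $\Pi^0_4$.

For hardness, recall that cofiniteness of a recursively enumerable set is $\Sigma^0_3$-complete [18]. Any $\Pi^0_4$ statement can therefore be put effectively in the form "$E_i$ is cofinite for every $i\ge1$", where the sets $E_i$ are uniformly recursively enumerable. For integers $n\ge1$, let
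$$j(n)=\min\big(\{i\ge1:\ n\notin E_i\}\cup\{n\}\big),\qquad f(n)=1-2^{-j(n)},$$
and interpolate $f$ linearly between integers.

The integer $j(n)$ is computably approximable from below, so $f$ is lower semicomputable. Also $f\ge1/2$. Moreover, $f(\lambda)\to1$ if and only if $j(n)\to\infty$, which holds if and only if every $E_i$ is cofinite. Theorem 1 with $k=2$ completes the reduction. ∎

### Proof of Corollary 2

The new curve is $\bar v(\lambda)=\sup_{1\le\lambda'\le\lambda}v(\lambda')$, which is nondecreasing. By Lemma 1, it is either identically zero or positive at $1$. It is lower semicomputable: for each triple $(\alpha,\beta,\gamma)$ listed for $v$ with $\beta>\max(\alpha,1)$, list $(\alpha,\beta',\gamma)$ for all rationals $\beta'\ge\beta$.

Conversely, let $f$ be nondecreasing and lower semicomputable with $f(1)>0$. Then $f\ge f(1)\ge\nu^{-k}$ for some $k$. Theorem 1 gives a system with $v=f$, and monotonicity gives $\bar v=f$. The zero function is covered by the same theorem. ∎
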